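\documentclass{elsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\newenvironment{proof}{\par \bf Proof. \rm}{$\Box$ \vspace{1ex}}

\begin{document}

\begin{frontmatter}

\title{Reversing Occam's Razor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Tromp and Vit\'anyi reversed their Kolmogorov complexity version of
Occam's razor theorem for representation systems closed under exceptions
or under majority-of-three, and asked whether a weaker requirement
suffices. We classify all finite sets of pointwise operations on concepts
and lists of examples by the compression that polynomial closure under
them guarantees. There are three cases. From a polynomial pac-algorithm
one gets a polynomial-time compression of $m$ examples to about
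$m^{\alpha}$ bits (i) for every $\alpha>0$, if the operations generate a
near-unanimity function, and (ii) for some $\alpha<1$, if they generate
one only with the help of the lists. (iii) Otherwise no compression is
guaranteed. The positive results are unconditional and allow randomized
learners. Case (iii), and the optimality of (i) and (ii), assume that
one-way functions exist.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Occam's razor theorem \cite{blumer} turns an algorithm that compresses
samples into an algorithm that pac-learns. Li, Tromp and Vit\'anyi
\cite{ltv} showed that compression may be measured by $K(r'\mid r,n,s)$,
the Kolmogorov complexity of the hypothesis $r'$ given the target $r$, a
bound $n$ on the length of examples, and a bound $s$ on the length of $r$.
If every sample of $m$ examples can be fitted by a hypothesis of
complexity below $p(n,s)m^{\alpha}$, where $\alpha<1$, then
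\begin{equation}\label{forward}
\max\left\{\frac{2}{\epsilon}\ln\frac{2}{\delta},\
\left(\frac{(2\ln 2)p(n,s)}{\epsilon}\right)^{1/(1-\alpha)}\right\}
\end{equation}
examples suffice for error $\epsilon$ and confidence $1-\delta$
(Theorem 1 and Corollary 1 of \cite{ltv}).

The known reverse theorems that keep the hypothesis inside the given
representation system need a closure property. Board and Pitt
\cite{board} used closure under exception lists; see also
\cite{keinath}. Two reverses are proved in \cite{ltv}. Suppose a {\em
deterministic} learner uses $O(\epsilon^{-\rho})$ examples, and ignore
factors depending on $n$, $s$ and the confidence. Closure under
exceptions gives (Theorem 2 there)
\begin{equation}\label{old-exc}
K(r'\mid r,n,s)=O(m^{\rho/(\rho+1)}),
\end{equation}
and closure under majority-of-three gives (Theorem 3 there)
\begin{equation}\label{old-maj}
K(r'\mid r,n,s)=O(m^{\rho/2}),
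\end{equation}
which is a compression only for $\rho<2$. That paper ends by asking
whether these two requirements can be weakened.

Both are {\em local operations}: the value of the new concept at $x$
depends only on the values of the old concepts at $x$, and on whether $x$
is in a given finite list. We determine exactly which finite sets $B$ of
local operations give a reverse. The criterion is whether some formula
over $B$ can overrule a single wrong input. For polynomially learnable
systems that are polynomially closed under $B$, the outcome is as follows.
\begin{description}
\item[Type I.] Some formula does this without using the lists. Then every
exponent $\alpha>0$ is achieved in polynomial time. In general
$m^{o(1)}$ is not.
\item[Type II.] Some formula does this, but only by using the lists. Then
the exponent in (\ref{old-exc}) is achieved. No fixed $\alpha<1$ serves
for all systems.
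\item[Type III.] No formula does this. Then there is a system for which no
$\alpha<1$ is achieved.
\end{description}
Majority-of-three is of type I. So (\ref{old-maj}) improves to
$O(m^{\alpha})$ for every $\alpha>0$, for every $\rho$, and for randomized
learners too. The same holds for operations that do not generate the
majority, such as ``at least 99 out of 100''. Exceptions are of type II,
and so is intersection together with insertion of points. The negative
statements assume one-way functions. Some assumption is needed, because
if ${\rm P}={\rm NP}$ a consistent hypothesis of length at most $s$ can
always be found in polynomial time.

{\bf Discussion of Result and Technique:}
A polynomial closure algorithm may raise lengths to a fixed power, so in
general it can be nested only to constant depth. Ordinary boosting
\cite{schapire,freund} combines a growing number of hypotheses, and is
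therefore not available inside the system. We combine a constant number.
The recursive vote is Schapire's idea \cite{schapire}. Reweighting by a
large factor in order to save rounds is familiar from linear programming
\cite{clarkson,assadi}. Near-unanimity functions come from universal
algebra \cite{baker}.

The closest work after \cite{ltv} that we know of is by Bousquet, Hanneke,
Moran and Zhivotovskiy \cite{bousquet}. They bound the sample complexity
of proper learning, without regard to time, for a class into which nearly
unanimous votes can be projected. Their lower bounds use ``hollow stars'',
which our hard samples resemble. Ten Cate \cite{tencate} collects and
extends classifications of learning and Occam algorithms along Post's
lattice. These concern one system for each basis, namely its propositional
formulas, whereas we consider all learnable systems closed under the basis.

For the lower bounds we use signatures to force an efficient algorithm to
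copy items from its input, a device of Dwork et al.\ \cite{dwork}. The
main work is to build, for an arbitrary $B$, a system that resists
compression, is closed under $B$, and is still learnable.

\section{The Reverse of Occam's Razor}

We use the notation of \cite{board,ltv}. Logarithms are binary, and $K$
is prefix complexity \cite{lv}. A {\em representation system}
${\bf R}=(R,\Gamma,c,\Sigma)$ consists of finite alphabets
$\Gamma,\Sigma$, a set $R\subseteq\Gamma^*$, and a map $c$ that assigns a
concept $c(r)\subseteq\Sigma^*$ to each $r\in R$. We write $[\cdot]$ for
truth values and put $r(x)=[x\in c(r)]$. Throughout, membership in $R$ and
the value $r(x)$ are computable in polynomial time. The earlier reverses
also evaluate hypotheses, in order to find their mistakes.

A {\em pac-algorithm} is a randomized algorithm that receives
$n,s,\epsilon,\delta$ and labeled examples of a target $r\in R^{\leq s}$,
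drawn from an arbitrary distribution on $\Sigma^{\leq n}$. With
probability at least $1-\delta$ it returns a member of $R$ of error at
most $\epsilon$. It is {\em polynomial} if its time is polynomial in
$n,s,1/\epsilon,1/\delta$. The next definition is the polynomial case of
Definition 3 of \cite{ltv}.

\begin{definition}
An {\em Occam algorithm of exponent $\alpha$} is a randomized algorithm
that receives $n,s,\gamma$ and any $m$ labeled examples, of length at most
$n$, of a target $r\in R^{\leq s}$. It runs in time polynomial in
$m,n,s,1/\gamma$. With probability at least $1-\gamma$ it returns an
$r'\in R$ that is consistent with the sample and satisfies
$K(r'\mid r,n,s)<p(n,s,1/\gamma)\,m^{\alpha}$, for a fixed polynomial $p$.
\end{definition}

\begin{definition}
A {\em local operation} is a Boolean function $g(y_1,\ldots,y_\ell;e)$
with $\ell\geq1$. Its last argument is called the {\em switch}. The system
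${\bf R}$ is {\em polynomially closed} under $g$ if a deterministic
polynomial-time algorithm, given $r_1,\ldots,r_\ell\in R$ and a finite
list $E$ of strings, returns an $r'\in R$ with
\[
r'(x)=g(r_1(x),\ldots,r_\ell(x);[x\in E])\qquad\mbox{for all }x\in\Sigma^*.
\]
For a finite set $B$ of local operations, a {\em $B$-system} is a system
that has a polynomial pac-algorithm and is polynomially closed under every
member of $B$.
\end{definition}

An ordinary Boolean operation, such as majority-of-three, ignores its
switch. Exceptions are the operation $y\oplus e$: applying the polynomial
exception handler of \cite{ltv} to each element of $E$ gives polynomial
closure under it. The one-sided versions are {\em insertion} $y\vee e$ and
{\em deletion} $y\wedge\neg e$.

A {\em formula over $B$} is a finite tree with operations from $B$ at its
gates and variables at its leaves. A variable may occur any number of
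times, including zero, and a single leaf is a formula. Each gate has its
own switch. We write $\varphi(y;e)$ for the value on the input vector $y$
and the switch vector $e$.

\begin{definition}
A formula $\varphi$ in the variables $y_1,\ldots,y_k$ is a {\em corrector}
if, for both $b\in\{0,1\}$:
\begin{description}
\item[\rm (C1)] $\varphi(b,\ldots,b;0)=b$;
\item[\rm (C2)] for every $y$ that differs from $(b,\ldots,b)$ in exactly
one place, there is an $e$ with $\varphi(y;e)=b$.
\end{description}
It is {\em strict} if $e=0$ always works in (C2), that is, if
$\varphi(\cdot\,;0)$ is a near-unanimity function. The set $B$ is of {\em
type I} if there is a strict corrector over $B$, of {\em type II} if there
is a corrector but no strict one, and of {\em type III} if there is no
corrector.
\end{definition}

Correctors can be iterated. Let $\varphi_0$ be a single variable. To form
$\varphi_d$, split $k^d$ variables into $k$ equal groups, and replace each
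occurrence of $y_j$ in $\varphi$ by a copy of $\varphi_{d-1}$ on the $j$th
group.

\begin{lemma}\label{iterate}
Let $\varphi$ be a corrector. If $y$ differs from $(b,\ldots,b)$ in fewer
than $2^d$ places, then from $y$ and $b$ one can compute an $e$ with
$\varphi_d(y;e)=b$. If $y=(b,\ldots,b)$, or if $\varphi$ is strict, then
$e=0$ works.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. For $d\geq1$, at most one group has $2^{d-1}$
or more entries different from $b$. By induction, the copies of
$\varphi_{d-1}$ on all other groups can be given the value $b$. In the
copies on the exceptional group set every switch to $0$, so that these
copies have a common value. The input of the top copy of $\varphi$ now
differs from $(b,\ldots,b)$ in at most one place, and (C1) or (C2)
applies. The last assertion follows by the same induction.
\end{proof}

Let $L$ be a pac-algorithm, always run with $\delta=1/2$. Let
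$\kappa(n,s,\epsilon)$ be an upper bound on $K(h\mid r,n,s,\epsilon)$ for
all its possible outputs $h$ on targets $r\in R^{\leq s}$. One may take
$\kappa$ proportional to the running time. If $L$ is deterministic, one
may also take it proportional to $n$ times the sample size. The following
theorem does not restrict the running time of $L$ or of the closure
algorithms.

\begin{theorem}\label{reverse}
Let ${\bf R}$ have a pac-algorithm $L$ and deterministic closure
algorithms for the operations in $B$. Let $\varphi$ be a corrector over
$B$ in $k$ variables. Given a sample of $m$ examples and integers
$d\geq1$, $u\geq2$ with $u^{2^d}>2m$, put $N=k^d$. With at most
$N\lceil\log(N/\gamma)\rceil$ calls of $L$, and closure algorithms nested
to depth $O(d)$, one finds with probability at least $1-\gamma$ a
consistent $r'\in R$ such that
\begin{equation}\label{main}
K(r'\mid r,n,s)\leq N\kappa\left(n,s,\frac{1}{4Nu}\right)+O(\log(du))
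+O\left(\frac{nm}{u}\right).
\end{equation}
If $\varphi$ is strict, the last term is absent.
\end{theorem}

\begin{proof}
Put $\epsilon=1/(4Nu)$, and let $Z$ be the power of two with
$2m\leq Z<4m$.

{\it Stage 1: learning.} Give each of the $m$ examples weight $1$, and
perform $N$ rounds. We shall see that the total weight never exceeds $2m$.
In round $j$, give an example of weight $w$ probability $w/Z$, and add the
remaining probability to the first example. Run $L$ on this distribution
until it returns an $h_j\in R$ of error at most $\epsilon$, a condition
that we can test. Give up after $\lceil\log(N/\gamma)\rceil$ attempts.
Then multiply by $u$ the weight of every example that $h_j$ misclassifies.
The probability of giving up in some round is at most $\gamma$.

Before the update, the examples misclassified by $h_j$ have total weight
at most $\epsilon Z<m/(Nu)$. Each round therefore adds less than $m/N$ to
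the total weight, which stays at most $2m$. As $u^{2^d}>2m$, every example
is misclassified by fewer than $2^d$ of $h_1,\ldots,h_N$. All weights are
at least $1$, so the set $X$ of examples misclassified by at least one
$h_j$ has fewer than $m/u$ elements.

{\it Stage 2: combining.} If $\varphi$ is strict, give every gate of
$\varphi_d$ the empty list. Otherwise, for each $x\in X$ with label $b$,
apply Lemma~\ref{iterate} to $y=(h_1(x),\ldots,h_N(x))$, and put $x$ in
the list of each gate whose switch is set to $1$. Place $h_1,\ldots,h_N$
at the leaves of $\varphi_d$ and run the closure algorithms up to the
root. By Lemma~\ref{iterate}, the result $r'$ is right on every example,
inside or outside $X$.

Given $r,n,s$, we can reconstruct $r'$ from $d$, $u$, shortest programs
for $h_1,\ldots,h_N$, and, if $\varphi$ is not strict, the labeled set
$X$. This proves (\ref{main}).
\end{proof}

\begin{corollary}\label{poly}
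If $B$ is of type I, every $B$-system has an Occam algorithm of exponent
$\alpha$ for every $\alpha>0$. If $B$ is of type II, every $B$-system has
one of exponent $\rho/(\rho+1)$, where $\rho$ is any positive integer with
$\kappa(n,s,\epsilon)\leq{\rm poly}(n,s)\,\epsilon^{-\rho}$ for its
polynomial pac-algorithm. In both cases the bound on the complexity does
not depend on $\gamma$.
\end{corollary}

\begin{proof}
Such a $\rho$ exists because the running time is polynomial. For type I,
fix $d\geq1$ with $\rho/2^d\leq\alpha$ and take
$u=\lfloor(2m)^{1/2^d}\rfloor+1$. Then $u^{\rho}=O(m^{\alpha})$. For type
II, fix $d$ with $2^d\geq\rho+1$ and take
$u=\lfloor(2m)^{1/(\rho+1)}\rfloor+1$. Then both $u^{\rho}$ and $m/u$ are
$O(m^{\rho/(\rho+1)})$. In either case $\varphi_d$ is a fixed formula and
$1/\epsilon=O(m)$, so the time is polynomial.
\end{proof}

\begin{remark}
\rm
Corollary 3 of \cite{ltv} states a polynomial-time reverse for
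majority-of-three without the condition $\rho<2$. It appeals to the VC
bound for a subquadratic sample size, but that bound does not by itself
supply a polynomial-time learner with this sample size.
Corollary~\ref{poly} needs no such learner.
\end{remark}

\section{Limits of the Reverse}

We now show that neither the hypotheses nor the conclusions of
Corollary~\ref{poly} can be improved in general. All alphabets in this
section are binary, and tuples have unique, efficiently readable
encodings.

To prove learnability we use the counting argument of \cite{blumer}.
Suppose that, given $M$ examples, we can find in polynomial time and with
probability at least $1-\delta/2$ a consistent representation whose {\em
concept} lies in a family of size at most $2^{p(n,s)M^{\eta}}$. Here
$\eta<1$ is fixed, $p$ is a polynomial, and the family depends only on
$M,n,s$. The probability that some concept in the family has error above
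$\epsilon$ and is consistent with $M$ random examples is at most
\begin{equation}\label{count}
2^{p(n,s)M^{\eta}}(1-\epsilon)^M .
\end{equation}
This is below $\delta/2$ for a polynomial $M$, so we have a polynomial
pac-algorithm.

If one-way functions exist, there is a {\em strongly unforgeable}
signature scheme (\cite{rompel}; \cite{goldreich}, Section 6.5.2). Key
generation for security parameter $\lambda$ and signing take randomized
polynomial time. Verification takes deterministic polynomial time and
accepts all honest signatures. A polynomial-time adversary that knows the
public key, and may request signatures, has negligible probability of
producing an accepted pair (message, signature) that it did not receive.
Fix such a scheme.

\begin{definition}
A {\em token} with {\em key} $v$ and {\em index} $i\geq0$ is a tuple
$(v,i,z,\sigma)$ in which $\sigma$ is accepted as a signature of $(i,z)$
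under the public key $v$. A {\em seal} for $v$ is an accepted signature of
one reserved message, which is not of the form $(i,z)$.
\end{definition}

Our representations will contain tokens and seals in explicit fields,
possibly as parts of list entries. We say that they {\em display} these.
A representation of length $\tau$ displays at most $\tau$ tokens, and they
can be read off in polynomial time.

Both lower bounds use the following experiment. Fix a sequence of
$\mu\leq{\rm poly}(\lambda)$ indices $i_j<2^{\lambda}$, computable in time
polynomial in $\lambda$. Generate a key pair with public key $v$, and a
seal for $v$. The target $r$ will be built from $v$ and the seal. Choose
independent uniform $z_1,\ldots,z_{\mu}\in\{0,1\}^{\lambda}$, and {\em
issue} $\mu$ tokens by signing the messages $(i_j,z_j)$. The bounds $n$
and $s$ are fixed polynomials in $\lambda$, which do not depend on $\mu$.
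An algorithm receives $v$ and the issued tokens, runs in time polynomial
in $\lambda$, and outputs a representation $r'$.

\begin{lemma}\label{tokens}
Let $T=T(\lambda)$ be a positive integer. With probability $1-o(1)$ as
$\lambda\to\infty$, all of the following hold.
\begin{description}
\item[\rm (a)] The issued tokens are distinct.
\item[\rm (b)] The output $r'$ displays no seal for $v$, and every token
with key $v$ that it displays was issued.
\item[\rm (c)] If $r'$ displays at least $T$ issued tokens, then
$K(r'\mid r,n,s)\geq\lambda T/2$.
\end{description}
\end{lemma}

\begin{proof}
Part (a) fails with probability at most $\mu^2 2^{-\lambda}$. An adversary
can run the algorithm without requesting a seal, so a failure of (b) is a
forgery.

For (c), fix the keys and $r$. They are independent of the $z_j$. Let
$\tau={\rm poly}(\lambda)$ bound the output length. A fixed representation
of length at most $\tau$ displays tokens with at most $\tau$ different
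values of $z$. For large $\lambda$, the probability that at least $T$ of
the $z_j$ are among these values is at most
$(\mu\tau2^{-\lambda})^T\leq2^{-2\lambda T/3}$. Fewer than
$2^{\lambda T/2}$ strings have complexity below $\lambda T/2$ given
$r,n,s$. Hence (c) fails with probability at most $2^{-\lambda T/6}$.
\end{proof}

\noindent
{\bf Types II and III.}
If $B$ is of type II, fix a corrector $\psi$ in $k$ variables and an
integer $\beta\geq1$. If $B$ is of type III, put $k=\beta=1$ and let
$\psi$ be the formula $y_1$. In both cases $\psi$ satisfies (C1). We
define a system ${\bf R}_{B,\beta}$.

A {\em probe} is a pair $x=(t,b)$ of a token and a bit. Its key and its
index $i$ are those of $t$. For a string $v$ and
$a\in\{1,2,\ldots\}\cup\{\infty\}$, the {\em atom} named $(v,a)$ is
\[
A_{v,a}(x)=
\begin{cases}
b\oplus[i=a] & \mbox{if $x$ is a probe with key $v$,}\\
b\oplus[i=1] & \mbox{if $x$ is a probe with another key,}\\
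0 & \mbox{if $x$ is not a probe.}
\end{cases}
\]
The function $A_{v,1}$ does not depend on $v$. We call it the {\em blank}
atom, and name it with the empty key. A {\em sketch} is a formula over $B$
with the name of an atom at each leaf and a finite list at each gate. It
defines a concept: on input $x$, evaluate the atoms at $x$, and set a
switch to $1$ exactly when $x$ is in the list of its gate. A {\em license}
for $(v,a)$ is
\begin{itemize}
\item the empty string, if $a\leq k$;
\item either one token with key $v$ and index $a$, or $(a-k)^{\beta}$
distinct tokens with key $v$, if $k<a<\infty$;
\item a seal for $v$, if $a=\infty$.
\end{itemize}
A representation in ${\bf R}_{B,\beta}$ is a sketch with a license for
each leaf, padded to length at least $2^{J^2}$, where $J$ is the number of
nodes of the sketch.

Validity and evaluation take polynomial time. To apply an $\ell$-ary
operation of $B$ to representations of length at most $s$, join their
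sketches under a new gate that carries the given list. The new sketch has
at most $\ell+1$ times as many nodes as the largest old one, so the
required padding is at most $s^{(\ell+1)^2}$. Thus ${\bf R}_{B,\beta}$ is
polynomially closed under $B$. To learn it, we first ignore the licenses.

\begin{lemma}\label{fit}
Let $S$ be a set of labeled examples of a target of length at most $s$,
and put $J=\lfloor\sqrt{\log s}\rfloor$. In polynomial time, and with
probability at least $1-\delta/2$, one can find a sketch consistent with
$S$ that has at most $J$ nodes and the following properties. Each list
consists of at most $2s$ examples of $S$. Each leaf is blank, or is named
$(v,\infty)$ or $(v,i)$, where some probe in $S$ has key $v$ and index $i$.
\end{lemma}

\begin{proof}
A {\em trial} picks at random one of the $2^{O(J)}$ trees with at most $J$
nodes and gates labeled from $B$, and makes all leaves blank. It then
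repeats the following round at most $2J+1$ times.
\begin{enumerate}
\item Let $W$ be the set of examples that are misclassified when all
switches are $0$. Call an example {\em hopeless} if it is misclassified
under every setting of the switches. There are at most $2^J\leq s$
settings to try.
\item If no example is hopeless and $|W|\leq2s$, choose a correct setting
for each $x\in W$, enter $x$ in the corresponding lists, and return the
sketch.
\item Otherwise let $x$ be a hopeless example if there is one, and a
random element of $W$ if not. If $x$ is a probe, with key $v$ and index
$i$, choose a random leaf and rename it $(v,\infty)$ or $(v,i)$ according
to a coin toss. (A renaming to $(v,0)$ is skipped.)
\end{enumerate}
Any sketch returned has the required properties. We bound the probability
that one is returned.

The target has at most $J$ nodes. Suppose the trial has picked its tree.
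Say that the trial is {\em on track} if every leaf whose name in the
target is $(v,a)$ is currently blank, $(v,\infty)$ or $(v,a)$. This holds
at the start.

Consider step 3 of a trial that is on track. With probability at least
$1/2$, some leaf disagrees at $x$ with the corresponding leaf of the
target. If $x$ is hopeless this is certain, since otherwise the switch
setting that the target uses at $x$ would be correct. If there is no
hopeless example, then $|W|>2s$. The lists of the target hold at most $s$
strings, so with probability at least $1/2$ the example $x$ is in none of
them. The target then classifies $x$ correctly with all switches $0$, and
again some leaf must disagree.

Let $(v,a)$ be the target's name for such a leaf. The atoms $A_{v,1}$,
$A_{v,\infty}$ and $A_{v,a}$ coincide except on probes with key $v$, so
$x$ is such a probe. If the leaf is blank, renaming it $(v,\infty)$ is one
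of the choices in step 3. If it is $(v,\infty)$, the disagreement shows
that $x$ has index $a$, so renaming it $(v,a)$ is one of the choices. Call
these renamings {\em advances}. An advance keeps the trial on track, and
one is made with probability at least $1/(4J)$.

Each leaf can advance at most twice. After $2J$ advances no further one is
possible, so step 3 cannot be reached. A trial therefore returns a sketch
with probability at least
\[
2^{-O(J)}(4J)^{-2J}\geq 2^{-O(J^2)}\geq s^{-O(1)} .
\]
(Making the $O(J)$ random choices with fair coins costs only another
factor $2^{-O(J)}$.) Thus $s^{O(1)}\log(2/\delta)$ trials suffice.
\end{proof}

\begin{lemma}\label{learn}
The system ${\bf R}_{B,\beta}$ is a $B$-system.
\end{lemma}

\begin{proof}
It remains to give a polynomial pac-algorithm. Draw $M$ examples, let $S$
be the set of distinct ones, and apply Lemma~\ref{fit}. Every leaf can be
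licensed by the empty string or by one token from $S$, except for leaves
named $(v,\infty)$. We replace each of these by a licensed sketch that
agrees with it on $S$.

Let $\nu\leq M$ be the number of distinct tokens with key $v$ in the
probes of $S$, and put $q=k+\lfloor\nu^{1/\beta}\rfloor$. These tokens
provide a license for each $(v,a)$ with $1\leq a\leq q$. Among these $q$
indices choose the $k$ that occur in the fewest of the $\nu$ tokens, say
$a_1,\ldots,a_k$. Together they occur in at most
\[
k\nu/q\leq kM^{1-1/\beta}
\]
tokens. For type III they occur in none, because there
$k\nu/q=\nu/(\nu+1)<1$.

Replace the leaf by $\psi(A_{v,a_1},\ldots,A_{v,a_k})$. On a probe of $S$
with key $v$ and index among the $a_j$, exactly one of the $k$ atoms
disagrees with $A_{v,\infty}$. Such probes occur only for type II, and by
(C2) we can enter each of them in lists of $\psi$ so as to obtain the
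value of $A_{v,\infty}$. On every other example of $S$ all $k$ atoms agree
with $A_{v,\infty}$, and (C1) applies.

The resulting sketch is licensed and consistent. It has $O(J)$ nodes, so
the required padding is $s^{O(1)}$. Each key in it has length at most $n$,
each index is at most $\max(2^n,M+k)$, and each list has
$O(s+M^{1-1/\beta})$ entries of length at most $n$. So the sketch, without
its licenses, has a code of at most $p(n,s)M^{1-1/(2\beta)}$ bits for a
polynomial $p$. The sketch determines the concept, and (\ref{count})
completes the proof.
\end{proof}

\begin{theorem}\label{necessary}
Assume that one-way functions exist. If $B$ is of type III, there is a
$B$-system that has no Occam algorithm of any exponent $\alpha<1$. If $B$
is of type II, then for every $\alpha<1$ there is a $B$-system that has no
Occam algorithm of exponent $\alpha$.
\end{theorem}

\begin{proof}
We use ${\bf R}_{B,\beta}$, where for type II we choose $\beta$ with
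$\alpha(\beta+1)<\beta$. Suppose it has an Occam algorithm of exponent
$\alpha$, where we may assume $0\leq\alpha<1$. Let $C$ be a large integer
constant, and put
\[
Q=\lambda^C,\qquad P=Q+k-1,\qquad T=Q^{\beta}.
\]
Issue $T$ tokens of index $0$. For each index $1,\ldots,P$, issue one
token for type III, and $T$ tokens for type II. The target $r$ is the
single leaf $(v,\infty)$ with its seal. The sample consists of the probes
$(t,b)$, labeled $b$, for all issued $t$ and both bits $b$. Its size is
$m=4Q$ for type III, and $m=2(Q+k)Q^{\beta}\leq4Q^{\beta+1}$ for type II.

Run the Occam algorithm with $\gamma=1/2$. For large $\lambda$ there is an
outcome in which it succeeds and (a)--(c) of Lemma~\ref{tokens} hold. We
claim that its output $r'$ displays at least $T$ issued tokens.

Suppose not, and consider a leaf $(v,a)$ of $r'$. By (b), $a$ is finite
and all tokens in the license were issued. If the license is empty, then
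$a\leq k$. If it is a token of index $a$, then $a\leq P$. If it consists
of $(a-k)^{\beta}$ tokens, then $(a-k)^{\beta}<Q^{\beta}$. So $a\leq P$ in
every case. A leaf with another key agrees with $A_{v,1}$ on the sample.
Replace each leaf $(v,a)$ by the variable $y_a$, and each leaf with
another key by $y_1$. This gives a formula $\varphi$ over $B$ in
$y_1,\ldots,y_P$. On a probe of the sample with index $i$ and bit $b$, the
representation $r'$ evaluates $\varphi$ at the point
\[
y_a=b\oplus[i=a]\qquad(1\leq a\leq P),
\]
and by consistency the result is $b$.

Some issued token of index $0$ is not displayed, so its two probes are in
no list. They show that $\varphi$ satisfies (C1). The probes of indices
$1,\ldots,P$ show that it satisfies (C2). Thus $\varphi$ is a corrector,
which is impossible for type III. For type II, every index from $1$ to $P$
has an issued token that is not displayed. Then (C2) holds with $e=0$ and
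$\varphi$ is strict, which is impossible too. The claim follows.

By (c), $K(r'\mid r,n,s)\geq\lambda T/2$. On the other hand,
$p(n,s,2)$ is bounded by a polynomial in $\lambda$ that does not depend on
$C$. Also $m^{\alpha}\leq4TQ^{-\zeta}$, where $\zeta=1-\alpha$ for type
III and $\zeta=\beta-\alpha(\beta+1)$ for type II. Since $\zeta>0$, a
large enough $C$ gives $p(n,s,2)m^{\alpha}<\lambda T/2$, a contradiction.
\end{proof}

\begin{remark}
\rm
For type III the proof gives $K(r'\mid r,n,s)\geq\lambda m/8$, which is
more than one bit per example. As in \cite{ltv}, what is measured is the
complexity of the returned representation. The concept it denotes can have
a much shorter description, and Lemma~\ref{learn} makes use of this.
\end{remark}

\noindent
{\bf Type I.}
In Corollary~\ref{poly} the degree of the running time grows as $\alpha$
tends to $0$. This cannot be avoided, however many local operations are
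available.

\begin{theorem}\label{positive}
Assume that one-way functions exist. There is a system that is a
$B$-system for every $B$ and has the following property. If an Occam
algorithm for it takes time at most $m^{\theta}$ whenever $\gamma=1/2$ and
$m\geq n+s$, then its exponent is at least $1/(9\theta)$. In particular,
no polynomial-time algorithm achieves complexity
${\rm poly}(n,s,1/\gamma)\,m^{o(1)}$.
\end{theorem}

\begin{proof}
A representation consists of a default bit, a finite exception list $F$,
and finitely many {\em blocks} for distinct keys. A block for $v$ contains
\begin{itemize}
\item moduli $q_1,\ldots,q_l\geq2$, where $l\geq0$, with product $q$;
\item a table of $q$ bits;
\item a license of $\max_j q_j$ distinct tokens with key $v$ (none if
$l=0$);
\item optionally, a seal for $v$ together with an extra bit.
\end{itemize}
The block is padded to length at least $2^{\omega^2}$, where
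$\omega=\sum_j\sqrt{\log q_j}$. Note that $2^{\omega^2}\geq q$. Let $x$ be
a token of index $i$ whose key has a block. Its {\em base value} is the
extra bit if the block is sealed and $i=0$, and is entry $i\bmod q$ of the
table otherwise. The base value of every other string is the default bit.
The value of the representation at $x$ is the base value, flipped if
$x\in F$.

{\it Closure.} Let $g$ be an $\ell$-ary local operation, applied to
representations of length at most $s$ and a list $E$. For each key that
has a block in some input, concatenate the sequences of moduli, keep the
largest license, and keep a seal if there is one. Choose the new tables,
extra bits and default bit so that the new base value is $g(\cdot\,;0)$ of
the old base values. This is already the required value outside $E$ and
the old exception lists, and we correct it on those strings by a new
exception list. Each new $\omega$ is at most $\ell$ times the largest old
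one, so each table and each required padding has length at most
$s^{\ell^2}$.

{\it Learning.} Draw $M$ examples and let $S$ be the set of distinct ones.
A {\em draft} consists of a key occurring in $S$, a period $q\leq s$, a
table, and an extra bit for index $0$. It needs no license or seal. Find a
default bit and at most $s$ drafts, for distinct keys, that misclassify as
few elements of $S$ as possible. This takes polynomial time. For each
default bit and each key, try all $q$ and take majority labels, and then
keep the at most $s$ keys that save the most mistakes. Comparison with the
base values of the target shows that at most $s$ mistakes remain.

Put $u=\lceil M^{1/3}\rceil$. A nonzero index in $S$ is less than $2^n$,
and so has fewer than $n$ prime divisors. Hence among the first $nu$
primes there is one, $\pi$, such that at most $M/u$ tokens in $S$ have a
nonzero index divisible by $\pi$. It satisfies $\pi=O((nu)^2)$. Discard a
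draft if $S$ has fewer than $\max(q,\pi)$ tokens with its key. Turn each
remaining draft into an unsealed block with moduli $q$ and $\pi$ (omitting
$q$ if $q=1$), licensed by tokens from $S$. Its table gives the extra bit
of the draft on multiples of $\pi$, and follows the table of the draft
elsewhere. The required padding is at most $\max(q,\pi)^4$.

Finally, list the misclassified elements of $S$ as exceptions. There are
at most $s+M/u+s\max(s,\pi)$ of them. The result is consistent. Its
concept is determined by the default bit, the remaining drafts, $\pi$ and
the exceptions, which take ${\rm poly}(n,s)M^{2/3}$ bits. Now apply
(\ref{count}).

{\it Lower bound.} Put $Q=\lambda^C$, and issue $Q$ tokens for each index
$0,\ldots,Q$. These form the sample, so $m=Q(Q+1)\leq Q^3$, and
$m\geq n+s$ for large $C$. The target has default bit $0$, no exceptions,
and one sealed block for $v$ with $l=0$, table entry $0$ and extra bit
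$1$. A token of index $i$ is thus labeled $[i=0]$.

Let $T=\lceil Q^{1/(3\theta)}\rceil$. We count reading the sample in the
running time, so $\theta\geq1$ and $T\leq Q$. Consider an outcome in which
the Occam algorithm succeeds and (a)--(c) of Lemma~\ref{tokens} hold. By
(b), the base value of $r'$ on the sample depends only on $i\bmod q$,
where $q$ is the product of the moduli in the block for $v$, or $1$ if
there is no such block.

If $q\leq Q$, then indices $0$ and $q$ have equal base values and
different labels, so $F$ contains at least $Q$ issued tokens. If $q>Q$,
let $q^*$ be the largest modulus. Since
$\omega^2\leq\log|r'|\leq3\theta\log Q$, we have
\[
\log Q<\sum_j\log q_j\leq\omega\sqrt{\log q^*}
\leq\sqrt{3\theta\log Q\,\log q^*}.
\]
So $q^*\geq T$, and by (b) the license consists of $q^*$ issued tokens. In
both cases (c) gives
$K(r'\mid r,n,s)\geq\lambda T/2\geq m^{1/(9\theta)}$. If
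$\alpha<1/(9\theta)$ and $C$ is large, this exceeds $p(n,s,2)m^{\alpha}$.
\end{proof}

Corollary~\ref{poly} and Theorem~\ref{necessary} combine into an exact
criterion.

\begin{corollary}\label{criterion}
Assume that one-way functions exist, and let $B$ be a finite set of local
operations. Every $B$-system has an Occam algorithm of some exponent below
$1$ iff there is a corrector over $B$. Every $B$-system has Occam
algorithms of all positive exponents iff there is a strict corrector over
$B$.
\end{corollary}

\section{Applications}

For the usual closure properties the type can be read off directly. A {\em
clone} is a set of Boolean functions that contains the projections and is
closed under composition. We need five clones:
\begin{itemize}
\item ${\sf L}$, the affine functions over the two-element field;
\item ${\sf E}$, the constants and the conjunctions of variables;
\item ${\sf V}$, the constants and the disjunctions of variables;
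\item ${\sf S}_0$, the functions bounded below by one of their variables;
\item ${\sf S}_1$, the functions bounded above by one of their variables.
\end{itemize}
We use two facts from Post's list of all clones \cite{post,boehler}.
First, a clone contained in none of these five contains, for some
$j\geq2$, one of the near-unanimity functions ``at least $2$ of $j+1$''
and ``at least $j$ of $j+1$''. Second, a subclone of ${\sf L}$, ${\sf E}$
or ${\sf S}_1$ that is not contained in ${\sf V}$ contains one of
$y_1\wedge y_2$, $\neg y_1$ and $y_1\oplus y_2\oplus y_3$.

\noindent
{\bf Application 1: Boolean Operations.}

\begin{corollary}\label{boolean}
A finite set $B$ of ordinary Boolean operations is of type III if it is
contained in one of ${\sf L},{\sf E},{\sf V},{\sf S}_0,{\sf S}_1$, and is
of type I otherwise.
\end{corollary}

\begin{proof}
The switches have no effect, so every corrector is strict. By the first
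fact, it suffices to check that the five clones contain no near-unanimity
function. Such a function is not constant. A nonconstant affine function
changes its value at $(0,\ldots,0)$ when some single input is flipped. A
nonconstant member of any of the other four clones is bounded below or
above by a variable, and fails (C2) at that variable.
\end{proof}

In particular, closure under symmetric difference and complement does not
give a reverse, and neither does closure under set difference or the empty
requirement. In the other direction, closure under ``at least 3 of 4'' is
enough, and it implies neither requirement of \cite{ltv}. For instance,
take the finite subsets of $\mathbb{Z}^2$ with no three points on a line.
If each of three points lies in at least three of four such sets, then one
of the sets contains all three points. So the class is closed under this
operation. It is not closed under exceptions or majority-of-three, as the
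two-element subsets of a collinear triple show.

For any $B$ of type I, inserting Corollary~\ref{poly} into (\ref{forward})
improves the learner we started from. For every $\eta>0$, every $B$-system
has a polynomial pac-algorithm, with hypotheses in the system itself, that
uses
\[
\frac{{\rm poly}(n,s)}{\epsilon^{1+\eta}}
+\frac{2}{\epsilon}\ln\frac{2}{\delta}
\]
examples, whatever power of $1/\epsilon$ the original learner needed.

\noindent
{\bf Application 2: One-Sided Exceptions.}

Some systems can add single points to a concept but cannot remove them. An
example is given by the convex polyhedra in rational space, each together
with finitely many outlying points. They are polynomially closed under
intersection and insertion, but not closed under exceptions or
majority-of-three. This combination of operations also gives a reverse.

\begin{corollary}
Let $B$ be a finite set of ordinary Boolean operations, and let $B^+$ be
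$B$ together with insertion. Then $B^+$ is of type I if $B$ is, of type
III if $B\subseteq{\sf V}$ or $B\subseteq{\sf S}_0$, and of type II
otherwise. The same holds for deletion, with ${\sf E}$ and ${\sf S}_1$ in
place of ${\sf V}$ and ${\sf S}_0$.
\end{corollary}

\begin{proof}
With its switch at $0$, insertion is the identity. So $B^+$ is of type I
exactly when $B$ is.

If $B\subseteq{\sf S}_0$, induction shows that every formula over $B^+$
has a variable $y_j$ with $\varphi(y;e)\geq y_j$ for all $y$ and $e$. If
$B\subseteq{\sf V}$, the same holds for every formula satisfying (C1),
because it is monotone in $e$ and $\varphi(\cdot\,;0)$ is a nonconstant
disjunction. In both cases (C2) fails for $b=0$.

In the remaining case, Corollary~\ref{boolean} and the second fact show
that one of
\[
(y_1\wedge y_2)\vee e_1,\qquad
\neg(\neg y_1\vee e_1)\vee e_2,\qquad
(y_1\oplus y_2\oplus(y_2\vee e_1))\vee e_2
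\]
can be written as a formula over $B^+$. Each satisfies (C1), and its
outermost switch can force the value $1$. Suppose exactly one input is
$1$. The first formula is then $0$ with $e_1=0$. The second is $0$ with
$(e_1,e_2)=(1,0)$, and the third with $(e_1,e_2)=(y_1,0)$. So each is a
corrector. Interchanging $0$ and $1$ in the inputs and values gives the
statement for deletion.
\end{proof}

\section{Conclusions}

Exceptions and majority-of-three reverse Occam's razor for the same reason:
each provides a corrector. If one-way functions exist, then among finite
sets of local operations this is the weakest requirement that works.

Several questions remain. Can one-way functions be replaced in
Corollary~\ref{criterion} by ${\rm RP}\neq{\rm NP}$? Our hard systems use
the polynomial growth in length that closure algorithms are allowed. Does
the boundary of type III move if lengths may grow only additively? Finally,
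does the same criterion hold if an Occam algorithm is charged only for the
complexity of the concept that it returns, and not for its representation?

\end{document}
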